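# A note on how far adapted subspaces can improve on Karhunen–Loève expansions in Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inverse problems with $d$ observations, Gaussian noise, bounded data and a Gaussian prior with eigenvalues $\lambda_k\asymp k^{-\alpha}$. The first $n$ Karhunen–Loève modes are known to approximate all MAP estimators with error $O(\lambda_n)$. We determine the worst-case error of the best $n$-dimensional subspace chosen with full knowledge of the forward map, when the derivative of that map ranges over a sufficiently large ball of $C^s$. Its order is $\lambda_n(\log n)^{-\alpha s/(1-s)}$ for $0\le s<1$ and $\lambda_n n^{-s/(d+m)}$ for $s\ge1$. Here $m$ counts the eigenvalues above $1/\kappa$, where $\kappa$ bounds the second derivative and $1/\kappa$ is not an eigenvalue. For the posterior measure, the worst-case gain is only a power of $\log n$ for every finite $s$, and we find this power.

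## 1. Introduction

When the unknown in an inverse problem is a function, it has to be computed in a subspace of some finite dimension $n$. With a Gaussian prior, the customary choice is the span of the leading Karhunen–Loève (K-L) modes. Li [13] justified this choice for maximum a posteriori (MAP) estimators. If the misfit is locally Lipschitz and $\lambda_k$ are the prior eigenvalues, truncation changes a MAP estimator by $O(\lambda_n)$ in the state space and by $O(\sqrt{\lambda_n})$ in the Cameron–Martin space. It changes the optimal value by $O(\lambda_n)$.

The K-L space ignores the forward map, so one may hope to do much better. For a linear map with $d$ observations, the representer theorem [11] puts all MAP estimators in a single space of dimension $d$, and optimal low-rank approximations of the posterior are known [3, 15]. For nonlinear maps, adapted subspaces have been built by greedy sampling [14] and from gradients of the likelihood [5, 16]. The latter come with upper bounds in terms of the eigenvalues of a problem-dependent matrix. Upper bounds on widths are also available for holomorphic solution maps [4]. To our knowledge, it has not been determined how much an adapted subspace can be guaranteed to gain over the K-L space.

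We answer this question for algebraically decaying eigenvalues, bounded data and forward maps of finite smoothness, by proving matching upper and lower bounds for the worst case.

- With a bound on the first derivative only, the two truncation bounds of [13] cannot be improved in order by any subspace. This is so even with one observation and a unique MAP estimator.
- With fewer than two derivatives, the gain is logarithmic.
- With two or more derivatives, the gain is algebraic. Its exponent drops each time the bound on the second derivative passes the reciprocal of a prior eigenvalue.
- For the posterior measure, the gain stays logarithmic at every finite smoothness, and the subspaces of [16] attain the optimal order.

## 2. Problem setup

Let $X$ be a real separable Hilbert space and let $\mu_0=N(0,Q)$ be the prior. Let $\{e_k\}$ be an orthonormal basis with $Qe_k=\lambda_ke_k$, and assume throughout that
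$$\lambda_1\ge\lambda_2\ge\cdots>0,\qquad \lambda_k\asymp k^{-\alpha},\qquad \alpha>1 .$$
We write $X_n$ for the span of $e_1,\dots,e_n$ and $P_n$ for the orthogonal projection onto it. The coordinates $x_k=\langle u,e_k\rangle_X/\sqrt{\lambda_k}$ are independent standard normal variables under $\mu_0$. The Cameron–Martin space $E$ is the set where $\|u\|_E^2=\sum_kx_k^2$ is finite.

The data are $y=G(u)+\zeta$, with $G:X\to\mathbb R^d$ and $\zeta\sim N(0,I_d)$. We normalize $G(0)=0$ and let $y$ range over the closed unit ball $B$ of $\mathbb R^d$. The posterior is given by
$$\frac{d\mu^y}{d\mu_0}(u)=Z_y^{-1}\exp\big(-\tfrac12|G(u)-y|^2\big),$$
and the MAP estimators [6] are the minimizers over $E$ of
$$I_y(u)=|G(u)-y|^2+\|u\|_E^2 .$$

Derivatives are Fréchet derivatives on $X$, measured in operator norm. For $s=l+\theta$, with an integer $l\ge0$ and $0<\theta\le1$, let $\|g\|_{C^s}$ be the largest of the numbers $\sup\|D^jg\|$, $0\le j\le l$, and the $\theta$-Hölder constant of $D^lg$. Let $\|g\|_{C^0}=\sup\|g\|$. Given $H,\kappa>0$, the class $\mathcal G_s$ consists of the $C^1$ maps $G$ with
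$$G(0)=0,\qquad \|DG\|_{C^s}\le H,\qquad\text{and, if } s\ge1,\quad \operatorname{Lip}(DG)\le\kappa .$$
All these maps have a locally Lipschitz misfit, as required in [13].

For $s\ge1$ we assume in Section 3 that $\kappa\lambda_k\ne1$ for all $k$. We set
$$m=\#\{k:\kappa\lambda_k>1\},\qquad 
\omega_n=\begin{cases}(\log n)^{-\alpha s/(1-s)},&0\le s<1,\\ n^{-s/(d+m)},&s\ge1.\end{cases}$$
Positive constants $c,C$, and those implied by $\asymp$, may depend on $Q,d,s,H,\kappa$, but not on $n$, $G$ or $y$. It suffices to prove each bound for large $n$, since the remaining cases follow by adjusting constants.

We will use one elementary estimate. If $f$ is smooth and $0<\delta\le1$, then
$$\|D^jf\|\le A\delta^{1+s-j}\ \text{ for } 1\le j\le\lceil s\rceil+1\quad\Longrightarrow\quad\|Df\|_{C^s}\le2A. \tag{1}$$
Indeed, for $s>0$ the increment of $D^{l+1}f$ over a distance $r$ is at most $A\min(2\delta^\theta,\delta^{\theta-1}r)\le 2Ar^\theta$. We also fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The derivatives of $\xi\mapsto\chi(|\xi|^2)$ on a Euclidean space have bounds independent of the dimension.

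## 3. Representation of the MAP estimators

We first observe that the K-L space can be enriched by approximating the gradient of the misfit.

**Proposition 3.1.** *Let $G\in\mathcal G_s$, $y\in B$, and let $u$ minimize $I_y$. Then*
$$u=Qg,\qquad g=DG(u)^*p,\qquad p=y-G(u)\in B.$$
*For any finite-dimensional subspace $U\subset X$, the space $X_k+QU$ contains a point $u'$ with*
$$\|u-u'\|_E\le\sqrt{\lambda_{k+1}}\operatorname{dist}_X(g,U),\qquad \|u-u'\|_X\le\lambda_{k+1}\operatorname{dist}_X(g,U).$$

*Proof.* The formula for $u$ is the Euler–Lagrange equation, and $|p|^2\le I_y(u)\le I_y(0)\le1$. Let $g'$ be the projection of $g$ onto $U$ and take $u'=Qg'+P_kQ(g-g')$. Then $u-u'=(I-P_k)Q(g-g')$, which gives both bounds. ∎

The choice $U=\{0\}$ recovers the rates of [13]. A better choice gives the following.

**Theorem 3.2.** *For every $G\in\mathcal G_s$ and $n\ge2$ there is a subspace $V\subset E$ of dimension at most $n$ with the following property. For every $y\in B$ and every minimizer $u$ of $I_y$, some $u'\in V$ satisfies*
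$$\|u-u'\|_E\le C\sqrt{\lambda_n}\,\omega_n,\qquad\|u-u'\|_X\le C\lambda_n\omega_n .$$

*Proof.* Consider the bounded set
$$\mathcal S=\{(u,p)\in X\times B:\ u=Q\,DG(u)^*p\}.$$
By Proposition 3.1 with $k=\lfloor n/2\rfloor$, it suffices to find $U$ of dimension at most $n/2$ such that $g=DG(u)^*p$ is within $C\omega_n$ of $U$ for all $(u,p)\in\mathcal S$. For $s=0$ take $U=\{0\}$.

*The case $0<s<1$.* We use an approximate form of the determining modes argument of [8]. For two points of $\mathcal S$ let $r=\|u-u'\|_X+|p-p'|$. Then $\|g-g'\|_X\le Cr^s$, and hence
$$r\le\|P_k(u-u')\|_X+|p-p'|+C\lambda_kr^s .$$
With $\delta_k=\lambda_k^{1/(1-s)}$, Young's inequality yields
$$r\le2\big(\|P_k(u-u')\|_X+|p-p'|\big)+C\delta_k. \tag{2}$$

Call a subset of $\mathcal S$ a $k$-cell if its projection to $X_k\times\mathbb R^d$ has diameter at most $\delta_k$. By (2), a $k$-cell has diameter at most $C\delta_k\le C'\delta_{2k}$. The volume bound for coverings in dimension $2k+d$ therefore splits it into at most $C^{2k+d}$ sets that are $2k$-cells.

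Starting from $k=1$ and doubling, we cover $\mathcal S$ by $e^{Ck}$ $k$-cells whenever $k$ is a power of two. On each of them $g$ varies by at most $C\delta_k^s$. Take $k\asymp\log n$ with $e^{Ck}\le n/2$, and let $U$ be spanned by one value of $g$ from each cell. Then $\delta_k^s\asymp\omega_n$.

*The case $s\ge1$.* We use a Lyapunov–Schmidt reduction. For $v\in X_m$ and $p$ in a small neighborhood of $B$, the map
$$w\mapsto F(w,v,p)=(I-P_m)Q\,DG(v+w)^*p$$
is a uniform contraction on $X_m^\perp$, because $\kappa\lambda_{m+1}<1$. Its fixed point $\Psi(v,p)$ is bounded and Lipschitz. If $s>1$, the formula $D\Psi=(I-\partial_wF)^{-1}\partial_{(v,p)}F$ and induction on the order of the derivative give $\|\Psi\|_{C^s}\le C$.

On $\mathcal S$ we thus have $g=\Gamma(P_mu,p)$, where
$$\Gamma(v,p)=DG(v+\Psi(v,p))^*p .$$
This map has bounded $C^s$ norm on the convex set $\{v\in X_m:\|v\|_X\le\lambda_1H\}\times B$, which has dimension $m+d$. Divide this set by a grid of mesh $\delta$, and replace $\Gamma$ on each piece by a Taylor polynomial of degree $l$. The error is at most $C\delta^s$, and the coefficients span a space $U$ of dimension at most $C\delta^{-(d+m)}$. A suitable $\delta\asymp n^{-1/(d+m)}$ completes the proof. ∎

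To show that this rate is optimal, we need nonconvex problems whose global minimizers are explicit. The next lemma supplies them.

**Lemma 3.3.** *Let $G=\varepsilon\Xi$, where $\varepsilon>0$ and $\Xi:X\to\mathbb R^d$ satisfies $\Delta(u):=\|u\|_E^2-|\Xi(u)|^2\ge0$ on $E$. With $\beta=\varepsilon/(1+\varepsilon^2)$,*
$$I_y(u)=\frac{|y|^2}{1+\varepsilon^2}+(1+\varepsilon^2)|\Xi(u)-\beta y|^2+\Delta(u). \tag{3}$$
*If the system $\Xi(u)=\beta y$, $\Delta(u)=0$ has a solution, then its solutions are exactly the minimizers of $I_y$.*

*Proof.* Complete the square in $I_y=|\varepsilon\Xi-y|^2+|\Xi|^2+\Delta$. ∎

We can now state the main result.

**Theorem 3.4.** *There is $H_0=H_0(Q,d,s,\kappa)$ such that, for $H\ge H_0$ and every $n\ge2$, some $C^\infty$ map $G\in\mathcal G_s$ has the following properties.*

*(i) For every $y$, the functional $I_y$ has a unique minimizer $u(y)$, and $y\mapsto u(y)$ is $C^\infty$.*

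*(ii) For every subspace $V\subset X$ of dimension at most $n$, there is a set of $y\in B$ of Lebesgue measure at least $c$ on which*
$$\|u(y)-u'\|_E\ge c\sqrt{\lambda_n}\,\omega_n,\qquad\|u(y)-u'\|_X\ge c\lambda_n\omega_n\qquad\text{for all }u'\in V.$$

The marginal density of the data is bounded below on $B$, so the set in (ii) also has probability bounded below under the Bayesian model.

*Proof.* We use disjoint groups $t\in\mathbb R$, $z\in\mathbb R^{d-1}$, $v$ and $w$ of the coordinates $x_k$, and write $o$ for all the others. The map $G$ will contain three nonlinear terms. The first cancels the prior penalty on the low modes $v$. The second switches on a different high mode in $w$ at each of many values of $(t,z,v)$. The third is very small and makes the minimizer visit these values as $y$ varies.

*Step 1: construction.* If $s\ge1$ and $m\ge1$, choose $\varepsilon\in(0,1]$ with $1+\varepsilon^2<\kappa\lambda_m$. Otherwise let $\varepsilon=1$. Let $\beta$ be as in Lemma 3.3. Choose $t_*,h>0$ such that, with $J_j=[t_*-jh,t_*+jh]$,
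$$t_0:=t_*-4h>0,\qquad J_4\times[0,h]^{d-1}\subset\beta B .$$
If $s\ge1$ and $m\ge1$, we take $t_0$ so close to $\beta$ that
$$\varepsilon/(t_0\lambda_m)<\kappa. \tag{4}$$
Let $\psi,\psi_0:\mathbb R\to[0,1]$ be smooth, with $\psi=1$ on $J_3$, $\psi=0$ off $J_4$, $\psi_0=1$ on $J_1$ and $\psi_0=0$ off $J_2$. Put $\Pi=[t_*-h,t_*]\times[0,h]^{d-1}$. A small constant $\eta\in(0,h/2)$ will be fixed in Step 2, and $n$ is large in terms of $\eta$.

*If $s\ge1$,* let $v=(x_1,\dots,x_m)$ and $(t,z)=(x_{m+1},\dots,x_{m+d})$. Put
$$\phi(v)=\chi(2|v/\eta|^\eta),\qquad r=2^{-1/\eta}\eta .$$
When $m=0$ we read $v=0$ and $\phi=1$. Let $(t_i,z_i,v_i)$, $1\le i\le N$, be the points of $4\delta\mathbb Z^{d+m}$ for which $|v_i|\le r$ and the cube $\Pi_i=(t_i,z_i)+[0,\delta/\sqrt d]^d$ lies in $\Pi$. We choose $\delta\asymp n^{-1/(d+m)}$ so that $4n\le N\le Cn$, and set
$$\chi_i=\chi\big(|(t,z,v)-(t_i,z_i,v_i)|^2/\delta^2\big).$$

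*If $s<1$,* let $N=2^k$ with $4n\le N<8n$, let $(t,z)=(x_1,\dots,x_d)$, and let $v=(x_{k+1},\dots,x_{2k})$. Put
$$\delta=\lambda_{2k}^{1/(1-s)},\qquad r=\delta/\sqrt{\lambda_{2k}},\qquad\phi(v)=\chi(|v|^2/r^2),$$
so that $r^2=\delta^{1+s}$. By comparison of volumes, the ball $|v|\le r$ contains $N$ points $v_i$ at mutual distances at least $r/2$. Set $\chi_i=\chi(64|v-v_i|^2/r^2)$ and $\Pi_i=\Pi$.

In both cases the following hold:

- $\delta^s\asymp\omega_n$, and $\phi=1$ for $|v|\le r$;
- the $\chi_i$ have disjoint supports, and $\chi_i=1$ on $\Pi_i\times\{v_i\}$;
- $|\Pi_i|\ge cM/N$, where $M$ is the number of distinct points among the $v_i$.

Let $w=(x_{N+1},\dots,x_{2N})$, let $\mathbf f_1,\dots,\mathbf f_N$ be the standard basis of $\mathbb R^N$, and define
$$a=\eta\sqrt{\lambda_{2N}}\,\delta^s,\qquad b=\delta/\sqrt{\lambda_{2N}},\qquad W(t,z,v)=a\psi(t)\sum_i\chi_i\mathbf f_i .$$
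Both $a/b$ and $a^2/\delta$ tend to zero as $n\to\infty$. We may therefore assume $|W|\le a\le b$ and $r+a\le h$.

Let $\gamma_0$ be a smooth curve of period one in the ball $|v|\le r$ that rests at each of the $M$ points for a time interval of length $1/(2M)$. Put $\gamma(\rho)=\psi_0(\rho)\gamma_0(\rho/\delta^2)$. The three terms are
$$\begin{aligned}
S_0&=\psi(t)\phi(v)|v|^2,\\
S_1&=\chi(|w|^2/b^2)\,\big(2\langle w,W\rangle-|W|^2\big),\\
S_2&=\psi(t)\phi(v)\,\Big|v-\gamma\Big(\sqrt{t^2+|v|^2+|W|^2}\Big)\Big|^2 .
\end{aligned}$$
For fixed $n$, the function $S_2$ and its derivatives are bounded. Choose $\tau>0$ so that $\tau S_2$ and its derivatives up to order $\lceil s\rceil+1$ are at most $\eta\delta^{1+s}$. Let $S=S_0+S_1-\tau S_2$, which vanishes for $t\notin J_4$. Finally define
$$R=\operatorname{sgn}(t)\sqrt{t^2+S},\qquad\Xi=(R,z),\qquad G=\varepsilon\Xi .$$

*Step 2: $G$ belongs to $\mathcal G_s$.* The linear map $u\mapsto\tilde w=w/b$ has norm at most $1/\delta$, and $\tilde W=W/a$ satisfies $\|D^j\tilde W\|\le C_j\delta^{-j}$. Since
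$$S_1=ab\,\chi(|\tilde w|^2)\big(2\langle\tilde w,\tilde W\rangle-(a/b)|\tilde W|^2\big),\qquad ab=\eta\delta^{1+s},$$
we obtain
$$\|D^jS_1\|\le C_j\eta\,\delta^{1+s-j},\qquad j\ge0, \tag{5}$$
with $C_j$ independent of $n$ and $\eta$.

If $s<1$, the map $u\mapsto\tilde v=v/r$ also has norm at most $1/\delta$, and $S_0=\delta^{1+s}\psi(t)\chi(|\tilde v|^2)|\tilde v|^2$. Hence $\|D^jS_0\|\le C_j\delta^{1+s-j}$. If $s\ge1$, then $S_0$ does not depend on $n$, has bounded derivatives, and satisfies $|S_0|\le\eta^2$.

Thus $|S|\le t_0^2/2$ for small $\eta$ and large $n$, so $G$ is smooth and $G(0)=0$. By (1) and the chain rule, $\|DG\|_{C^s}$ is bounded independently of $n$.

For $s\ge1$ it remains to bound $D^2G$. The function $\phi$ vanishes for $|v|\ge\eta$, and $|D^j\phi(v)|\le C\eta|v|^{-j}$ for $j=1,2$. Together with (5) this gives
$$|S|+\|DS\|\le C\eta,\qquad\|D^2S\|\le2/\lambda_m+C\eta,$$
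with $C$ independent of $\eta$. Differentiating $\sqrt{t^2+S}$ twice on $t\in J_4$, we find
$$\|D^2G\|\le\frac{\varepsilon\|D^2S\|}{2\sqrt{t_0^2-|S|}}+C\big(|S|+\|DS\|+\|DS\|^2\big)\le\frac{\varepsilon}{t_0\lambda_m}+C\eta .$$
The terms containing $\lambda_m$ are absent when $m=0$. By (4), a small fixed $\eta$ gives $\|D^2G\|\le\kappa$. This choice determines $H_0$.

*Step 3: the minimizers.* Writing $\bar\chi=\chi(|w|^2/b^2)$, we have
$$\Delta=|o|^2+(1-\psi\phi)|v|^2+(1-\bar\chi)|w|^2+\bar\chi|w-W|^2+\tau S_2\ge0. \tag{6}$$
If $\bar\chi<1$, then $|w|>b\ge|W|$ and so $|w-W|\le2|w|$. Consequently
$$\Delta\ge\tfrac14|w-W|^2. \tag{7}$$

Fix $y$ and write $\beta y=(\rho,z)$. We claim that, for this $z$, the equations $\Delta=0$ and $R=\rho$ are equivalent to
$$o=0,\quad v=\gamma(\rho),\quad w=W(t,z,v),\quad t^2+|v|^2+|W|^2=\rho^2,\quad\operatorname{sgn}t=\operatorname{sgn}\rho. \tag{8}$$

Suppose $\Delta=0$ and $R=\rho$. Everything in (8) except $v=\gamma(\rho)$ follows from (6), (7) and the definitions of $\Delta$ and $R$. If $\psi\phi>0$, then $\rho>0$, and $S_2=0$ gives $v=\gamma(\rho)$. If $\psi\phi=0$, then $v=0$ by (6). Hence $\psi(t)=0$ and $\rho=t\notin J_3$, so $\gamma(\rho)=0=v$.

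Conversely, (8) gives $\bar\chi=1$ and $S_2=0$. If $v\neq0$, then $\rho\in J_2$ and $0\le\rho-t\le r+a\le h$, so $\psi\phi=1$. All terms in (6) therefore vanish, and $R=\rho$. This proves the claim.

System (8) reduces to one equation for $t$. For $\rho<t_0$ its only solution is $t=\rho$. For $\rho>0$, consider
$$t\mapsto t^2+|\gamma(\rho)|^2+|W(t,z,\gamma(\rho))|^2 .$$
This function is less than $\rho^2$ at $t=0$. Its derivative is at least $t$ on $(0,\infty)$, because $\partial_t|W|^2=O(a^2/\delta)$ and $W$ vanishes for $t\notin J_4$. So there is exactly one solution, and it is smooth in $(\rho,z)$ by the implicit function theorem. Lemma 3.3 now gives (i).

*Step 4: the lower bound.* Let $Y_i$ be the set of $y=(\rho,z)/\beta$ such that
$$\gamma(\rho)=v_i\quad\text{and}\quad\rho=\sqrt{t^2+|v_i|^2+a^2}\ \text{ for some } t \text{ with }(t,z)\in\Pi_i .$$
These values of $\rho$ lie in $J_1$, so $Y_i\subset B$. By (8), the minimizer has $w=a\mathbf f_i$ for $y\in Y_i$. In particular the sets $Y_i$ are disjoint.

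Since $d\rho/dt\ge1/2$, the second condition confines $\rho$ to an interval at least half as long as the $t$-side of $\Pi_i$. This length is at least $c\delta$, much more than the period $\delta^2$ of $\gamma$ on $J_1$. The first condition thus holds on a fraction at least $1/(4M)$ of the interval, and
$$|Y_i|\ge c|\Pi_i|/M\ge c/N .$$

Given $V$, let $U\subset\mathbb R^N$ be its image under $u\mapsto w$, and let $P_U$ be the orthogonal projection onto $U$. Then $\sum_i|P_U\mathbf f_i|^2=\dim U\le N/4$, so
$$\operatorname{dist}(a\mathbf f_i,U)\ge a/\sqrt2\quad\text{for at least } N/2\text{ indices } i. \tag{9}$$
The corresponding sets $Y_i$ have total measure at least $c$. On them, every $u'\in V$ satisfies
$$\|u(y)-u'\|_E\ge a/\sqrt2,\qquad \|u(y)-u'\|_X\ge a\sqrt{\lambda_{2N}/2}.$$
Since $a\asymp\sqrt{\lambda_n}\,\omega_n$, this proves (ii). ∎

The map in Theorem 3.4 depends on $n$, and it is natural to ask whether one map can serve for all $n$. For $s>0$ it can, with at most a logarithmic loss, if we give up uniqueness and consider the worst data.

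**Corollary 3.5.** *Let $s>0$ and let $H$ be sufficiently large. There is $G\in\mathcal G_s$ such that, for every $n\ge2$ and every subspace $V$ of dimension at most $n$, some MAP estimator $u$ with data in $B$ satisfies*
$$\operatorname{dist}_X(u,V)\ge\begin{cases}c\lambda_n\omega_n,&s<1,\\ c\lambda_n\omega_n(\log n)^{-2s/(d+m)},&s\ge1.\end{cases}$$

*Proof.* Take $\tau=0$. For each large $k$ we place a copy of the construction, with $N=2^k$, in a slab $t\in J^{(k)}$. The intervals $J^{(k)}\subset[t_*-h,t_*]$ are disjoint.

If $s<1$, let $J^{(k)}$ have length $\delta_k=\lambda_{2k}^{1/(1-s)}$, which is summable. In the $k$th copy, replace $\psi$ by a cutoff supported in $J^{(k)}$, equal to one at its midpoint, with $j$th derivative $O(\delta_k^{-j})$. Let every $t_i$ be this midpoint and let $z_i=0$. Take for $S$ the sum of all the copies of $S_0+S_1$.

If $s\ge1$, let $J^{(k)}$ have length $k^{-2}$. For a suitable $\delta_k\asymp(k^22^k)^{-1/(d+m)}$, we can select $2^k$ lattice points whose functions $\chi_i$ are supported in the slab. Take for $S$ the fixed term $S_0$ plus the sum of the copies of $S_1$.

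The copies obey the estimates of Step 2 and have disjoint supports. Their sum therefore converges uniformly with its derivatives up to order $l+1$, and summation at most doubles the bounds on the Hölder and Lipschitz constants. Applying Step 2 to the partial sums gives $G\in\mathcal G_s$.

At each point at most one copy is active, so (6) still gives $\Delta\ge0$. In the $k$th copy, the point with $(t,z,v,w)=(t_i,z_i,v_i,a\mathbf f_i)$ and $o=0$ has $\Delta=0$ and $\Xi\in\beta B$. By Lemma 3.3 it is a MAP estimator. Now apply (9) with $4n\le2^k<8n$. ∎

The remaining estimate in [13] concerns the optimal value. Under a bound on the first derivative, its order can be improved exactly when $d=1$ and $\alpha<2$.

**Corollary 3.6.** *For sufficiently large $H$ and all $n\ge2$,*
$$\sup_{G\in\mathcal G_0}\ \inf_{V\subset E,\ \dim V\le n}\ \sup_{y\in B}\Big(\min_VI_y-\min_EI_y\Big)\asymp\min(\lambda_n,n^{-2/d}).$$

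*Proof.* Let $u$ minimize $I_y$. As in [13], we have $I_y(P_nu)-I_y(u)\le C\|u-P_nu\|_X\le C\lambda_n$.

The other upper bound follows Dudley's argument for approximating convex bodies [7]. If $u'$ minimizes $I_{y'}$, adding $I_{y'}(u)-I_{y'}(u')\ge0$ gives
$$I_y(u')-I_y(u)\le2\langle y-y',G(u)-G(u')\rangle\le\tfrac12\big|(y+G(u))-(y'+G(u'))\big|^2 .$$
The points $y+G(u)$ lie in $3B$. Split $3B$ into $n$ sets of diameter $O(n^{-1/d})$, and span $V$ by one minimizer for each set that contains such a point. The resulting gap is $O(n^{-2/d})$.

For the lower bound, use the lattice construction with $v$ absent, $\varepsilon=1$, $\delta\asymp n^{-1/d}$, and
$$a=b=\min\big(\sqrt{\lambda_{2N}},\delta\big).$$
Then $|S|\le Ca^2$ and $\|DS\|\le C(a/\sqrt{\lambda_{2N}}+a^2/\delta)\le C$, so $G\in\mathcal G_0$. Step 3 is unchanged.

Given $V$, take $i$ as in (9) and $y=(t_i,z_i)/\beta$. Suppose that $u'\in V$ satisfies $I_y(u')-\min_EI_y\le a^2/100$. By (3) and $|R-t|\le Ca^2$, its coordinates $(t,z)$ are within $\delta$ of $(t_i,z_i)$, so $W=a\mathbf f_i$. Then (3) and (7) give $|w-a\mathbf f_i|\le a/5$, contradicting (9). ∎

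## 4. Representation of the posterior

We next ask whether the algebraic gain persists for the whole posterior. As in [5, 16], we approximate its density by a function of $n$ linear functionals. For a finite-dimensional subspace $U\subset X$, let $\mathcal F_U$ be the $\sigma$-algebra generated by the Gaussian variables $\sum_k\langle\xi,e_k\rangle_Xx_k$, $\xi\in U$. Every bounded linear functional on $X$ is of this form for some $\xi\in X$. Let $\mathcal R(U)$ be the set of probability measures with an $\mathcal F_U$-measurable density with respect to $\mu_0$. The K-L choice is $U=X_n$.

We need a lemma on Hermite approximation. Logarithmic rates of this kind are known from operator learning [1, 2, 12], and we include a proof of the form that we use.

**Lemma 4.1.** *Let $g:X\to X$ be continuous with $\|g\|_{C^s}\le1$. For each integer $k\ge2$ there is a subspace $U_0$ of dimension at most $e^{Ck}$ with*
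$$\int\operatorname{dist}_X(g,U_0)^2\,d\mu_0\le Ck^{-\alpha s}.$$

*Proof.* We may assume $s=l+\theta>0$. Let $K=\lfloor e^{k/\alpha}\rfloor$. Replacing $g$ by $g\circ P_K$ has mean square error at most $C(\sum_{j>K}\lambda_j)^{\min(s,1)}\le Ck^{-\alpha s}$. Expand $g\circ P_K=\sum_\nu g_\nu\mathsf H_\nu(x_1,\dots,x_K)$ in orthonormal Hermite polynomials.

For $j\le K$ put $q_j=k^{-1}\log(1+(j/k)^\alpha)\in(0,1]$. Comparison with the integrals of $x^{-\alpha}\log(1+x^\alpha)$ and $\log(1+x^{-\alpha})$ over $(0,\infty)$ gives
$$\sum_jq_j\lambda_j\le Ck^{-\alpha},\qquad\prod_j(1-e^{-kq_j})^{-1}=\prod_j\big(1+(k/j)^\alpha\big)\le e^{Ck}. \tag{10}$$

Write $x_j=\sqrt{1-q_j}\,\xi_j+\sqrt{q_j}\,\xi_j'$ with independent standard normal variables, and correspondingly $P_Ku=A+A'$. By Taylor's formula at $A$, the function $g(A+A')$ is within $C\|A'\|_X^s$ of a polynomial of degree at most $l$ in $\xi'$, with coefficients depending on $\xi$. By (10) and the equivalence of Gaussian moments, $\mathbb E\|A'\|_X^{2s}\le Ck^{-\alpha s}$.

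On the other hand, the addition formula
$$\mathsf H_r\big(\sqrt{1-q}\,\xi+\sqrt q\,\xi'\big)=\sum_{i=0}^r\Big[\binom riq^i(1-q)^{r-i}\Big]^{1/2}\mathsf H_{r-i}(\xi)\mathsf H_i(\xi')$$
gives the squared $L^2$ distance from all such polynomials exactly. It shows that
$$\sum_\nu\|g_\nu\|_X^2\,\mathbb P(L_\nu>l)\le Ck^{-\alpha s},$$
where $L_\nu$ is a sum of independent binomial variables with parameters $(\nu_j,q_j)$.

If $\sum_j\nu_jq_j\ge2l+8$, Chebyshev's inequality gives $\mathbb P(L_\nu>l)\ge1/2$. Let $U_0$ be spanned by the remaining $g_\nu$. Their number is at most $\sum_\nu\exp(k(2l+8-\sum_j\nu_jq_j))$, which is at most $e^{Ck}$ by (10). ∎

**Theorem 4.2.** *Let $s\ge0$ and $\sigma_n=\sqrt{\lambda_n}\,(\log n)^{-\alpha s/2}$ for $n\ge3$.*

*(i) For every $G\in\mathcal G_s$ and every $n$ there is $U$ with $\dim U\le n$ such that, for every $y\in B$, some $\nu\in\mathcal R(U)$ has Kullback–Leibler divergence $D(\mu^y\|\nu)\le C\sigma_n^2$.*

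*(ii) For every $n$ there is $G\in\mathcal G_s$ such that $\|\mu^y-\nu\|_{TV}\ge c\sigma_n$ whenever $y\in B$, $|y_1|\ge1/2$, $\dim U\le n$ and $\nu\in\mathcal R(U)$.*

*(iii) There is a single $C^\infty$ map $G$, with bounded derivatives of every order, for which the bound in (ii) holds for all $n\ge3$ with $\sqrt{\lambda_n}\,e^{-2(\log\log n)^2}$ in place of $\sigma_n$.*

By Pinsker's inequality, the bounds in (i) and (ii) match. In (ii) and (iii) the space $U$ may depend on the data.

*Proof.* (i) Let $f=d\mu^y/d\mu_0$, and let $\nu$ have density $\mathbb E[f\,|\,\mathcal F_U]$. Conditionally on $\mathcal F_U$, the prior is Gaussian with covariance $\Sigma=Q^{1/2}(I-P_U)Q^{1/2}$. For such a measure, Gross's inequality [9] states that $\operatorname{Ent}(f)\le\frac12\mathbb E\big[f\,\|\Sigma^{1/2}\nabla\log f\|_X^2\big]$. Averaging gives the bound of [16]:
$$D(\mu^y\|\nu)\le\frac12\int\|(I-P_U)Q^{1/2}\nabla\log f\|_X^2\,f\,d\mu_0. \tag{11}$$

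Here $\nabla\log f=DG^*(y-G)$. Also $f|y-G|^2\le C$, because $Z_y\ge c$. For $U=X_{\lfloor n/2\rfloor}+Q^{1/2}U_0$, the right side of (11) is therefore at most
$$C\lambda_n\sum_{i=1}^d\int\operatorname{dist}_X(\nabla G_i,U_0)^2\,d\mu_0 .$$
Apply Lemma 4.1 to each $\nabla G_i/H$, with $k\asymp\log n$ and $de^{Ck}\le n/2$, and let $U_0$ be the sum of the resulting spaces.

(ii) and (iii). For $k\ge1$ put $N=2^k$, $w=(x_{N+1},\dots,x_{2N})$, $\delta_k=k^{-\alpha/2}$ and $b_k=\delta_k/\sqrt{\lambda_{2N}}$. Let $\vartheta$ be $\pi$ times the standard normal distribution function, and define
$$\Theta_k=\bigotimes_{j=1}^k\big(\cos\vartheta(x_j),\sin\vartheta(x_j)\big)\in\mathbb R^N,\qquad T_k=\langle\Theta_k,w\rangle,\qquad F_k=\sqrt{\lambda_{2N}}\,\chi(|w|^2/b_k^2)\,T_k .$$
Under $\mu_0$ the angles $\vartheta(x_j)$ are independent and uniform on $(0,\pi)$. Thus $|\Theta_k|=1$ and $\mathbb E\,\Theta_k\Theta_k^{\mathsf T}=I/N$, and $T_k$ is standard normal.

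As a function of the angles $\varphi\in\mathbb R^k$, the tensor product is unitarily equivalent to $(N^{-1/2}e^{i\epsilon\cdot\varphi})_{\epsilon\in\{\pm1\}^k}$. By Khintchine's inequality, its derivatives have bounds independent of $k$. The same is true of the coordinatewise map $\vartheta$. Hence $\|D^j\Theta_k\|\le C_j\delta_k^{-j}$ on $X$, and as in (5),
$$\|D^jF_k\|\le C_j\delta_k^{1-j},\qquad j\ge0 .$$

Given $n$, fix $k$ with $2n\le N<4n$. We take $G=(\sum_jc_jF_j,0,\dots,0)$ with the following coefficients.

- For (ii), $c_k=\eta\delta_k^s$ and all other $c_j$ vanish. By (1), $G\in\mathcal G_s$ for small $\eta$.
- For (iii), $c_j=\eta e^{-(\log j)^2}$ for all $j$. The series then converges uniformly with all its derivatives.

In both cases we choose the constant $\eta$ so small that $\sum_jc_j\sup|F_j|\le1/4$.

Put $a=c_k\sqrt{\lambda_{2N}}$ and $A=\sum_{j\le N,\,j\ne k}c_jF_j$. Then $|A|\le1/4$, and $A$ does not depend on $x_{N+1},\dots,x_{2N}$. The terms with $j>N$ have total $L^1(\mu_0)$ norm $O(2^{-\alpha N/2})=o(a)$. Moreover $\mu_0(|w|>b_k)\le N/b_k^2\to0$, because $\alpha>1$. It follows that $G_1=A+aT_k+o(a)$ in $L^1(\mu_0)$.

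The posterior density is $\Lambda(G_1)$, where $\Lambda(x)$ is a multiple of $e^{-(x-y_1)^2/2}$ by a factor between $1$ and $C$. Taylor's formula gives, uniformly in $y\in B$,
$$\frac{d\mu^y}{d\mu_0}=\Lambda(A)+a\Lambda'(A)T_k+o(a)\quad\text{in }L^1(\mu_0). \tag{12}$$
For $1/2\le|y_1|\le1$ we have $|\Lambda'(A)|\ge c$.

Let $U'\subset\mathbb R^N$ be the projection of $U$ onto the coordinates $N+1,\dots,2N$. Let $\mathcal F$ be generated by $P_{U'}w$ and all the coordinates outside $w$. Then $A$, $\Theta_k$ and the density of $\nu$ are $\mathcal F$-measurable up to null sets. Conditionally on $\mathcal F$, the variable $T_k$ is Gaussian with variance $\varsigma^2=1-|P_{U'}\Theta_k|^2$, and
$$\mathbb E\varsigma\ge\mathbb E\varsigma^2\ge1-n/N\ge1/2 .$$
A Gaussian variable of variance $\varsigma^2$ has mean distance at least $\varsigma\sqrt{2/\pi}$ from every constant. So (12) yields $\|\mu^y-\nu\|_{TV}\ge ca-o(a)$. Substituting the two choices of $c_k$ proves (ii) and (iii). ∎

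For $U=X_n$, inequality (11) gives a total variation error $O(\sqrt{\lambda_n})$. Part (iii) shows that, for one smooth scalar observation, no choice of subspaces improves the algebraic exponent in this rate. The subspaces of [16] minimize the right side of (11), so they attain the optimal worst-case order $\sigma_n$.

## 5. Concluding remarks

For algebraically decaying eigenvalues and bounded data, we have found the worst-case gain of an adapted subspace over the K-L bounds on the classes $\mathcal G_s$. It is $\omega_n$ for MAP estimators, provided $H$ is large and, when $s\ge1$, $1/\kappa$ is not an eigenvalue. It is $(\log n)^{-\alpha s/2}$ for the posterior.

If the noise covariance is $\sigma^2I_d$ and the data satisfy $|y-G(0)|\le r$, a rescaling reduces the MAP problem to ours with $\kappa=r\operatorname{Lip}(DG)/\sigma^2$. Since $m\asymp\kappa^{1/\alpha}$ for large $\kappa$, the exponent $s/(d+m)$ tends to zero with the noise, however few observations there are.

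The lower bounds concern classes of forward maps. A particular model with more structure, such as holomorphy, may allow faster convergence. We have not determined the MAP rate at the thresholds $\kappa\lambda_k=1$, and we have not treated reduced models that switch between several subspaces, as in [10].

## References

[1] B. Adcock, M. Griebel and G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

[2] B. Adcock, M. Griebel and G. Maier. Near-optimal learning of Gaussian Sobolev operators. arXiv:2607.11921.

[3] G. Carere and H. C. Lie. Optimal low-rank approximations for linear Gaussian inverse problems on Hilbert spaces, Part II: posterior mean approximation. arXiv:2503.24209.

[4] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*, 36, 2016.

[5] T. Cui and X. T. Tong. A unified performance analysis of likelihood-informed subspace methods. *Bernoulli*, 28, 2022.

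[6] M. Dashti, K. J. H. Law, A. M. Stuart and J. Voss. MAP estimators and their consistency in Bayesian nonparametric inverse problems. *Inverse Problems*, 29:095017, 2013.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

[8] C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, 39, 1967.

[9] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

[10] A. Bonito, A. Cohen, R. DeVore, D. Guignard, P. Jantsch and G. Petrova. Nonlinear methods for model reduction. arXiv:2005.02565.

[11] G. Kimeldorf and G. Wahba. Some results on Tchebycheffian spline functions. *J. Math. Anal. Appl.*, 33, 1971.

[12] N. B. Kovachki, S. Lanthaler and H. Mhaskar. Data complexity estimates for operator learning. Preprint, 2024.

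[13] J. Li. A note on the Karhunen–Loève expansions for infinite-dimensional Bayesian inverse problems. arXiv:1412.8604.

[14] C. Lieberman, K. Willcox and O. Ghattas. Parameter and state model reduction for large-scale statistical inverse problems. *SIAM J. Sci. Comput.*, 32, 2010.

[15] A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio and Y. Marzouk. Optimal low-rank approximations of Bayesian linear inverse problems. *SIAM J. Sci. Comput.*, 37, 2015.

[16] O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.*, 91, 2022.
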